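\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cY}{\mathcal Y_\delta}
\newcommand{\win}{w_{\mathrm{in}}}
\newcommand{\wout}{w_{\mathrm{out}}}

\title{\LARGE\bfseries Stability by Dilation:\\[0.3em]
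Global Convergence of Neural Equilibrium Learning in Bayesian Bertrand Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks trained in self-play recover the Bayesian Nash equilibria of auctions and pricing games in experiments. Existing theory does not explain this: the parametrization is nonconvex, and the games violate even the Minty condition.

We prove global convergence in symmetric Bayesian Bertrand competition with any number of firms, Beta$(1,\ell)$ costs, and demand $(1-p)^s$. This includes the uniform first-price auction. The firms share a network of arbitrary depth and width with one linear skip connection, constrained to produce increasing strategies. From every feasible initialization, projected stochastic gradient ascent converges to the equilibrium strategy, uniformly, almost surely, and in the last iterate. For smooth activations, so does a pseudogradient method that observes only realized profits.

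The proof replaces the Minty direction by the generator of a dilation. The game gradient has a strict sign in this direction throughout the strategy space. In a network, the same direction is the gradient of a weighted squared norm of the input, output, and skip weights, which is therefore a Lyapunov function. The argument also gives closed-form certificates for piecewise-linear strategies with trainable knots, for every number of segments and every smooth regularizer.

For inelastic demand and any positive bounded cost density, a polynomial skip connection on the cost quantile brings the averaged strategy arbitrarily close to equilibrium. On a dense class of priors the last iterate converges exactly.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An equilibrium of a pricing game with private costs is a function from costs to prices. One way to compute it is to represent this function by a neural network and to move the weights along the gradient of a firm's profit against the current strategy. Neural Pseudogradient Ascent (NPGA) does so using only sampled auction outcomes, and it finds the known equilibria of many benchmark games \citep{BichlerEtAl2021,Heidekrueger2021}.

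Two difficulties have prevented a proof of convergence. The map from weights to strategies is nonlinear, so gradient learning could stall at a spurious stationary point. In addition, the games lack the structure that ordinarily rules out cycling. The Minty condition fails in the first-price auction \citep{BichlerEtAl2025}. In Bayesian Bertrand competition it fails arbitrarily close to equilibrium \citep{HB2026}.

\citet{HB2026} respond by searching for Lyapunov functions numerically. They fix a grid of costs, learn the slopes of a piecewise-linear strategy, and apply sum-of-squares programming to the resulting dynamics. The solver returns candidates for all $243$ systems in their design, which suggests a common cause of stability. The search is limited to about five segments, however, and its output does not identify that cause. \citet{BHH2026} prove convergence when each type adjusts its own action separately. They note that neural parametrizations couple the types and need a different argument, and that elastic demand lies outside their class of games.

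We give such an argument. It is easiest to see in the first-price auction with two bidders and uniform values. Let both bidders use the increasing bid function
\[
 b(v)=xv+\wout^\top\bigl[\Phi(\win v)-\Phi(0)\bigr],
\]
where $\Phi$ consists of any number of trainable hidden layers. The marginal payoff of type $v$ is $-(vb'+b-v)/b'$. Scaling the input weights $\win$ applies $v\partial_v$ to the network, and scaling the output weights $\wout$ multiplies it. Hence, along the gradient flow of all the parameters,
\begin{equation}
 \frac{d}{d\tau}\Bigl[(x-\tfrac12)^2+\tfrac12|\win|^2+\tfrac12|\wout|^2\Bigr]
 =-\int_0^1\frac{(vb'+b-v)^2}{b'}\,dv .
 \label{eq:intro}
\end{equation}
The right-hand side vanishes only at the equilibrium $b(v)=v/2$. The hidden layers do not appear on the left, so their depth, width, and initialization do not matter. We extend \eqref{eq:intro} to elastic demand, where the right-hand side is no longer a square, and to constraints, noisy feedback, and general priors.

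\subsection{Contributions}
\begin{enumerate}
\item \textbf{A global inequality in place of Minty.} For all $n$, $\ell$, and $s$, the game gradient is strictly negative along the generator of a dilation at every regular strategy other than the equilibrium (Theorem~\ref{thm:dilation}).

\item \textbf{Convergence of neural self-play.} For networks of any depth and width with a skip connection, projected stochastic gradient ascent converges almost surely in the last iterate from every feasible initialization (Theorem~\ref{thm:main}). The gradient is used without modification. The result extends to a payoff-based form of NPGA (Corollary~\ref{cor:npga}). To our knowledge, it is the first global convergence theorem for networks with trained hidden layers in a first-price auction or Bayesian Bertrand game.

\item \textbf{Closed-form certificates at every resolution.} If the knots of a piecewise-linear strategy are trained at any positive rate, mirror ascent on its slopes converges globally, for every number of segments. This includes the Euclidean, entropic, and Burg geometries (Corollary~\ref{cor:knots}).

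\item \textbf{Non-affine equilibria.} For inelastic demand we treat every positive bounded cost density. The averaged strategy converges up to an explicit approximation error, and the last iterate converges exactly when the quantile function is a polynomial (Theorem~\ref{thm:priors}).
\end{enumerate}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:model} presents the game, the parametrizations, and the dilation inequality. Section~\ref{sec:learning} defines the algorithms, and Section~\ref{sec:convergence} proves their convergence. Section~\ref{sec:conclusion} describes what remains open. The longer proofs are in the supplement.

\section{Related Work}
\label{sec:related}

\paragraph{Learning without the Minty condition.} Variational stability is the usual source of last-iterate guarantees in continuous games \citep{MZ2019}. We take the Bertrand model, the shared-parameter setting, and the proximal recursion from \citet{HB2026}. We also follow their requirement that a Lyapunov function be compatible with the projection. \citet{BHH2026} obtain global convergence for general priors by a comparison principle, both for pointwise gradient play and for a monotone grid scheme. For inelastic demand, our factorization \eqref{eq:factor} is a case of their equation~(1.1). Their Proposition~2.8 shows that no positive continuous weight depending on type and action restores the Minty inequality. Our test direction depends on the slope of the strategy and so avoids this obstruction.

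\paragraph{Neural strategies in games.} The guarantee for NPGA in \citet{Heidekrueger2021} assumes payoff monotonicity and a network that is convex in its parameters. As those authors observe, networks used in practice generally lack this property. Results on hidden games allow nonlinear parametrizations but require a convex--concave or monotone game in the outputs. They also need conditions on initialization, a preconditioner, or large width \citep{Flokas2021,Sakos2023,Patel2025}. The games studied here are not monotone in the outputs.

\paragraph{Deviations generated by gradient fields.} Projected gradient ascent has no first-order regret against deviations that are gradient fields tangent to the feasible set. This principle underlies the semicoarse equilibria of \citet{AB2025}. \citet{Buergermeister2026} extend them to finite Bayesian games and give numerical evidence that they concentrate in first-price auctions, and \citet{AZL2026} use cubic potentials in auctions with finitely many bids. Proposition~\ref{prop:step} is an instance of the same principle. Our contribution is a single such field that identifies the equilibrium of the continuous game.

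\paragraph{Scaling identities.} Euler identities for network layers yield balancedness and conservation laws in supervised learning \citep{DHL2018,Kunin2021}. Closest in method, \citet{Cheridito2022} use a quadratic function of the weights to prove that gradient descent fits a constant target with a shallow ReLU network. Testing an equation against a dilation generator is the classical device of \citet{Pohozaev1965}.

\section{Bayesian Bertrand Model}
\label{sec:model}

This section describes the game and three families of parametrized strategies. It then states the inequality on which the convergence results rest.

\subsection{Environment and symmetric equilibrium}

There are $n\ge2$ firms. Their private costs $c\in[0,1]$ are independent with distribution $F(c)=1-(1-c)^\ell$, where $\ell\in\mathbb N$. The firm with the lowest price $p$ earns $(1-p)^s(p-c)$, where $s\in\mathbb N_0$, and the others earn nothing.

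Write $v=1-c$ and $b=1-p$, so that a pricing function $\beta$ corresponds to $b(v)=1-\beta(1-v)$. The type $v$ has distribution function $v^\ell$. The highest action wins and earns
\[
 \pi(b,v)=b^s(v-b).
\]
For $s=0$ this is a first-price auction. We keep the same formula for $b>1$, which is never profitable but may occur during learning. Set
\[
 a=\ell(n-1),\qquad \alpha=a+s,\qquad r=\frac{\alpha}{\alpha+1}.
\]
The symmetric Bayesian Nash equilibrium is $b^*(v)=rv$ \citep[Proposition~3.1]{HB2026}. We measure the distance to it by
\begin{equation}
 \cE(b)=\int_0^1v^{\ell n+s}\bigl(b(v)-b^*(v)\bigr)^2\,dv .
 \label{eq:error}
\end{equation}

We represent strategies in the coordinates
\begin{equation}
 t=v^\sigma,\qquad y(t)=b(v)^\sigma,\qquad \sigma=\max\{s,1\}.
 \label{eq:coordinates}
\end{equation}
For $s\le1$ this changes nothing. For $s\ge2$ it means that the firm chooses the quantity demanded at its price as a function of the quantity demanded at its cost. The equilibrium becomes $y^*(t)=\rho t$. Here and below,
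\[
 \rho=r^\sigma,\qquad \nu=\frac{\rho}{1-\rho}.
\]

\subsection{Marginal payoffs}

Call $y$ \emph{regular} if it is Lipschitz, $y(0)=0$, and $\operatorname{ess\,inf}y'>0$. Since $b'=y'(y/t)^{1/\sigma-1}$, the associated $b$ is then regular as well. Fix $\delta\in(0,\rho]$ and let
\[
 \cY=\{y\text{ regular}:\ y'\ge\delta\text{ a.e.},\ y(1)\le1\}.
\]

Against rivals who use $b$, an action $z\in[0,b(1)]$ wins with probability $W_b(z)=b^{-1}(z)^a$, and $W_b(z)=1$ for larger $z$. A firm using $\tilde b$ earns
$U(\tilde b,b)=\E[\pi(\tilde b(v),v)W_b(\tilde b(v))]$.
Differentiating $\pi(z,v)W_b(z)$ at $z=b(v)$ gives, for almost every $v$, the marginal payoffs with respect to $b$ and to $y$:
\begin{equation}
 S_b(v)=v^a\,\partial_b\pi(b(v),v)+\frac{av^{a-1}\pi(b(v),v)}{b'(v)},
 \qquad R_y(t)=\frac{S_b(v)}{\sigma b(v)^{\sigma-1}} .
 \label{eq:marginal}
\end{equation}
The first-order gain from a unilateral change of $y$ in a direction $d$ is
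\[
 \cG_y[d]=\E\bigl[d(t)R_y(t)\bigr].
\]
Because $S_b(v)=O(v^\alpha)$ and $\alpha\ge\sigma$, the function $R_y$ is bounded in terms of the upper and lower slope bounds of $y$.

\subsection{Finite-dimensional parametrizations}
\label{sec:parametrizations}

\paragraph{Neural strategies.} Consider any feedforward network with scalar input $t$. Each hidden unit applies an activation to an affine function of the input and of earlier units. Activations are continuous and consist of finitely many pieces, each $C^1$ up to its finite endpoints. Let $\win$ collect the weights that multiply $t$, let $\wout$ be the weights of the linear output layer, and let $\vartheta$ collect all biases and remaining weights. With $\Phi_\vartheta$ denoting the vector of hidden outputs, put
\begin{equation}
 y_\theta(t)=xt+\wout^\top\bigl[\Phi_\vartheta(\win t)-\Phi_\vartheta(0)\bigr],
 \qquad\theta=(x,\win,\wout,\vartheta).
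 \label{eq:network}
\end{equation}
We call $xt$ the \emph{skip term}. All parameters are trained. Fix any bound $B>0$. We consider two parameter sets $\Theta$.
\begin{itemize}
\item \emph{Signed networks.} All entries of $(\win,\wout,\vartheta)$ lie in $[-B,B]$, and $y_\theta\in\cY$.
\item \emph{Monotone networks.} Activations are nondecreasing, weights lie in $[0,B]$, biases lie in $[-B,B]$, and the skip term belongs to $\cY$. The last condition means $x\in[\delta,1]$, so $\Theta$ is a box.
\end{itemize}
Monotone networks with one layer of clipped-linear units already represent every piecewise-linear member of $\cY$, given sufficient width and $B$.

\paragraph{Free-knot strategies.} For $m\ge2$, let
\begin{equation}
 y_\theta(t)=x_1t+\sum_{j=1}^{m-1}(x_{j+1}-x_j)\Bigl(t-\frac1{w_j}\Bigr)_+,
 \qquad\theta=(x,w)\in\Theta=\mathcal X\times\mathcal W,
 \label{eq:knots}
\end{equation}
where $1/0=\infty$ and
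\[
 \mathcal X=\Bigl\{x\in\R^m:x_j\ge\delta,\ \sum_jx_j\le m\Bigr\},\qquad
 \mathcal W=\{w:B\ge w_1\ge\dots\ge w_{m-1}\ge0\}.
\]
The slopes are $x_j$ and the knots are $1/w_j$. For $s\le1$, freezing $w_j=m/j$ gives the parametrization of \citet{HB2026}, with the segments numbered in reverse.

\paragraph{The game gradient.} Let $J_\theta(t)=\nabla_\theta y_\theta(t)$, computed by backpropagation with a fixed convention for the derivative at each kink. The game gradient is
\begin{equation}
 g(\theta)=\E\bigl[J_\theta(t)R_{y_\theta}(t)\bigr].
 \label{eq:gradient}
\end{equation}
This is the chain-rule derivative of $U(b_{\theta'},b_\theta)$ in $\theta'$ at $\theta'=\theta$. The three families share a property that involves the operator
\begin{equation}
 (\cA y)(t)=ty'(t)+\nu\bigl(y(t)-t\bigr).
 \label{eq:generator}
\end{equation}
Up to sign, $\cA$ generates the dilation that replaces the error $y-y^*$ by $e^{-\nu\tau}(y-y^*)(e^{-\tau}t)$.

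\begin{definition}[Scalable parametrization]
\label{def:scalable}
A parametrization with compact parameter set $\Theta$ is \emph{scalable} if there are a constant $K$, a point $\theta^\circ$, and a nonnegative diagonal matrix $\Delta$ such that, for all $\theta,\theta'\in\Theta$:
\begin{enumerate}
\item[(A1)] \emph{Regularity.} The strategy $y_\theta$ is regular, $\delta\le y_\theta'\le K$ and $|J_\theta|\le K$ a.e., and $\|y_\theta-y_{\theta'}\|_\infty\le K|\theta-\theta'|$.
\item[(A2)] \emph{Euler identity.} $\langle J_\theta(t),\Delta(\theta-\theta^\circ)\rangle=(\cA y_\theta)(t)$ for almost every $t$.
\item[(A3)] \emph{Invariance.} $\theta^\circ+e^{-\tau\Delta}(\theta-\theta^\circ)\in\Theta$ for every $\tau\ge0$.
\end{enumerate}
\end{definition}

\begin{proposition}[Scalable families]
\label{prop:scalable}
Signed and monotone networks are scalable, with $\theta^\circ=(\rho,0,0,0)$ and with $\Delta$ equal to $\nu+1$, $1$, $\nu$, and $0$ on the blocks $x$, $\win$, $\wout$, and $\vartheta$. Free-knot strategies are scalable, with $\theta^\circ=(\rho\mathbf 1,0)$ and with $\Delta$ equal to $\nu+1$ on $x$ and $1$ on $w$.
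\end{proposition}

Supplement~\ref{app:scalable} contains the proof. The algorithms below use neither $\theta^\circ$ nor $\Delta$.

\subsection{The dilation inequality}

The Minty condition asks that $\cG_y[y-y^*]\le0$. We change the test direction.

\begin{theorem}[Dilation inequality]
\label{thm:dilation}
For all $n\ge2$, $\ell\in\mathbb N$, and $s\in\mathbb N_0$, every regular strategy satisfies
\[
 \cG_y[\cA y]\le-c(y)\,\cE(b),\qquad
 c(y)=\begin{cases}\ell/y(1),&s=0,\\ \ell/(6s^2),&s\ge1.\end{cases}
\]
\end{theorem}

\begin{proof}[Proof for $s=0$]
Here $y=b$ and $\nu=a$. Let $d=\cA b$. By \eqref{eq:marginal} and $(a+1)r=a$,
\begin{equation}
 S_b=-\frac{v^{a-1}d}{b'},\qquad \bigl(v^a(b-b^*)\bigr)'=v^{a-1}d .
 \label{eq:factor}
\end{equation}
Thus $\cG_b[d]=-\ell I$, where $I=\int_0^1v^{a+\ell-2}d^2/b'\,dv$. Integrate the second identity from $0$ to $v$. Since $a\ge\ell$, the Cauchy--Schwarz inequality gives
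\[
 v^{2a}\bigl(b(v)-b^*(v)\bigr)^2\le I\int_0^vz^{a-\ell}b'(z)\,dz\le I\,v^{a-\ell}\,b(1).
\]
As $a+\ell=\ell n$, we obtain
\begin{equation}
 \max_v\ v^{\ell n}\bigl(b(v)-b^*(v)\bigr)^2\le b(1)\,I,
 \label{eq:cs}
\end{equation}
and therefore $\cE(b)\le b(1)I$.
\end{proof}

\paragraph{Proof sketch for $s\ge1$.} The integrand of $\cG_y[\cA y]$ can now take either sign. We write it as a negative square plus a term that is affine in the slope, and integrate the latter by parts. What remains depends only on the ratio $y/t$. It is nonpositive when the price is at least the cost, and the square dominates it when the price is below cost. Supplement~\ref{app:elastic} gives the complete proof.

\medskip
Combining Theorem~\ref{thm:dilation} with (A2), every scalable parametrization satisfies
\begin{equation}
 \bigl\langle g(\theta),\Delta(\theta-\theta^\circ)\bigr\rangle\le-c_0\,\cE(b_\theta)
 \quad(\theta\in\Theta),\qquad c_0=\min_{\theta\in\Theta}c(y_\theta)>0 .
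 \label{eq:key}
\end{equation}
This is a weighted Minty inequality in parameter space, with the weights attached to layers.

\section{Regularized Robbins--Monro Learning}
\label{sec:learning}

All firms share one parameter vector $\theta_k$. This section specifies how it is updated and which feedback the update may use.

\subsection{Update rules}

Let $\gamma_k>0$ be deterministic step sizes and let $\hat g_k$ estimate $g(\theta_k)$. \emph{Projected gradient ascent} chooses, measurably,
\begin{equation}
 \theta_{k+1}\in\operatorname*{arg\,min}_{\theta\in\Theta}\ \bigl|\theta-\theta_k-\gamma_k\hat g_k\bigr| .
 \tag{P}\label{eq:P}
\end{equation}
For monotone networks the projection clips each coordinate. For signed networks $\Theta$ may be nonconvex, and any nearest point is allowed.

Suppose next that $\Theta$ is a product of convex blocks $\Theta_i\ni\theta_i^\circ$, on each of which $\Delta$ acts as a scalar $\Delta_i$. This holds for monotone networks and free-knot strategies. Let $h=\sum_ih_i$, where $h_i$ is strongly convex on $\Theta_i$ and $C^1$ in a neighborhood of it. Write $D_h(\theta,\theta')=h(\theta)-h(\theta')-\langle\nabla h(\theta'),\theta-\theta'\rangle$. \emph{Mirror ascent} is
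\begin{equation}
 \theta_{k+1}=\operatorname*{arg\,max}_{\theta\in\Theta}\ \bigl\{\gamma_k\langle\hat g_k,\theta\rangle-D_h(\theta,\theta_k)\bigr\}.
 \tag{M}\label{eq:M}
\end{equation}

\begin{assumption}[Oracle bounds]
\label{ass:oracle}
Let $\cF_k$ be the history before $\hat g_k$ is drawn. There are deterministic numbers $G$, $G_k$, and $\zeta_k$ with
\[
 \E\bigl[|\hat g_k|\,\big|\,\cF_k\bigr]\le G,\qquad
 \E\bigl[|\hat g_k|^2\,\big|\,\cF_k\bigr]\le G_k^2,\qquad
 \bigl|\E[\hat g_k\mid\cF_k]-g(\theta_k)\bigr|\le\zeta_k .
\]
\end{assumption}

For almost-sure convergence we require
\begin{equation}
 \sum_k\gamma_k=\infty,\qquad\sum_k\bigl(\gamma_k^2G_k^2+\gamma_k\zeta_k\bigr)<\infty .
 \label{eq:steps}
\end{equation}
Throughout, $C$ denotes constants that depend only on the game, the parametrization, and the regularizer.

\subsection{Gradient oracles}

The \emph{sampled gradient} draws one type $t$ and returns $J_\theta(t)R_{y_\theta}(t)$. It is unbiased, and it is bounded by (A1). The exact gradient has the same two properties.

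The \emph{pseudogradient} uses only realized profits. Let $n_\theta$ be the number of parameters. Draw a direction $Z$ uniformly from the unit sphere of $\R^{n_\theta}$ and, independently, one profile of $n$ costs. Let $\Pi(\theta')$ be the profit of firm~1 at this profile when it uses $\theta'$ and its rivals use $\theta$. For a radius $\varepsilon>0$, return
\begin{equation}
 \hat g=\frac{n_\theta}{\varepsilon}\bigl(\Pi(\theta+\varepsilon Z)-\Pi(\theta)\bigr)Z .
 \label{eq:pseudo}
\end{equation}
This is an evolution-strategies estimator of the kind used in NPGA, with a baseline and with the spherical perturbations of \citet{FKM2005}.

\begin{proposition}[Pseudogradient bounds]
\label{prop:pseudo}
For a signed or monotone network with $C^3$ activations, there is $\varepsilon_0>0$ such that, for all $\theta\in\Theta$ and $0<\varepsilon\le\varepsilon_0$,
\[
 \E|\hat g|\le C,\qquad\E|\hat g|^2\le C/\varepsilon,\qquad|\E\hat g-g(\theta)|\le C\varepsilon .
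\]
\end{proposition}

The proof, in Supplement~\ref{app:pseudo}, accounts for the jump in $\Pi$ when the winner changes.

\section{Lyapunov Stability and Global Convergence}
\label{sec:convergence}

We first turn \eqref{eq:key} into a bound for one step of the algorithm. We then prove convergence and extend the argument to general priors.

\subsection{A closed-form Lyapunov function}

Define
\begin{equation}
 L(\theta)=\tfrac12\bigl\langle\Delta(\theta-\theta^\circ),\theta-\theta^\circ\bigr\rangle\ \text{ for \eqref{eq:P}},\qquad
 L(\theta)=\sum_i\Delta_iD_{h_i}(\theta_i^\circ,\theta_i)\ \text{ for \eqref{eq:M}},
 \label{eq:L}
\end{equation}
where $i$ ranges over the blocks. For a network trained by \eqref{eq:P}, this is
\[
 L(\theta)=\frac{\nu+1}{2}(x-\rho)^2+\frac12|\win|^2+\frac\nu2|\wout|^2 .
\]

\begin{proposition}[One-step bound]
\label{prop:step}
Assume (A3). If $\theta^+$ results from $\theta\in\Theta$ by one step of \eqref{eq:P} or \eqref{eq:M} with step size $\gamma$ and vector $\hat g$, then $|\theta^+-\theta|\le C\gamma|\hat g|$ and
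\begin{equation}
 L(\theta^+)\le L(\theta)+\gamma\bigl\langle\hat g,\Delta(\theta-\theta^\circ)\bigr\rangle+C\gamma^2|\hat g|^2 .
 \label{eq:step}
\end{equation}
\end{proposition}

\begin{proof}
It suffices to prove the displacement bound together with
\begin{equation}
 L(\theta^+)-L(\theta)\le\gamma\bigl\langle\hat g,\Delta(\theta^+-\theta^\circ)\bigr\rangle .
 \label{eq:implicit}
\end{equation}
For \eqref{eq:P}, let $z=\theta+\gamma\hat g$. Since $|\theta^+-z|\le|\theta-z|$, we have $|\theta^+-\theta|\le2\gamma|\hat g|$. The curve in (A3) that starts at $\theta^+$ stays in $\Theta$ and has initial velocity $-\nabla L(\theta^+)$. It cannot come closer to $z$, so $\langle\nabla L(\theta^+),\theta^+-z\rangle\le0$. Convexity of $L$ now gives
\[
 L(\theta^+)-L(\theta)\le\langle\nabla L(\theta^+),\theta^+-\theta\rangle\le\gamma\langle\nabla L(\theta^+),\hat g\rangle .
\]
For \eqref{eq:M}, the update separates over blocks, with optimality conditions
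\[
 \bigl\langle\gamma\hat g_i+\nabla h_i(\theta_i)-\nabla h_i(\theta_i^+),\,z-\theta_i^+\bigr\rangle\le0\qquad(z\in\Theta_i).
\]
Taking $z=\theta_i$ and using strong convexity bounds the displacement. Taking $z=\theta_i^\circ$ and using the three-point identity gives
\[
 D_{h_i}(\theta_i^\circ,\theta_i^+)-D_{h_i}(\theta_i^\circ,\theta_i)+D_{h_i}(\theta_i^+,\theta_i)\le\gamma\langle\hat g_i,\theta_i^+-\theta_i^\circ\rangle .
\]
Drop the nonnegative third term, multiply by $\Delta_i$, and sum.
\end{proof}

\subsection{Last-iterate convergence}

\begin{theorem}[Global convergence]
\label{thm:main}
Let $n\ge2$, $\ell\in\mathbb N$, and $s\in\mathbb N_0$. Take any scalable parametrization, in particular a signed or monotone network of any depth and width. Let $(\theta_k)$ follow \eqref{eq:P} or \eqref{eq:M} from any $\theta_1\in\Theta$ under Assumption~\ref{ass:oracle}.
\begin{enumerate}
\item[(i)] For every $T$,
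\[
 c_0\sum_{k=1}^T\gamma_k\,\E\,\cE(b_{\theta_k})\le L(\theta_1)+C\sum_{k=1}^T\bigl(\gamma_k^2G_k^2+\gamma_k\zeta_k\bigr).
\]
\item[(ii)] If \eqref{eq:steps} holds, then $\|b_{\theta_k}-b^*\|_\infty\to0$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\cE_k=\cE(b_{\theta_k})$. Take conditional expectations in \eqref{eq:step}. By \eqref{eq:key} and compactness of $\Theta$,
\[
 \E[L(\theta_{k+1})\mid\cF_k]\le L(\theta_k)-c_0\gamma_k\cE_k+C(\gamma_k^2G_k^2+\gamma_k\zeta_k).
\]
Summing and using $L\ge0$ proves (i).

Under \eqref{eq:steps}, part (i) implies $\sum_k\gamma_k\cE_k<\infty$ almost surely. The martingale
\[
 M_j=\sum_{k<j}\gamma_k\bigl(|\hat g_k|-\E[|\hat g_k|\mid\cF_k]\bigr)
\]
is bounded in $L^2$, so it converges almost surely. Fix a sample path with both properties. By Proposition~\ref{prop:step},
\begin{equation}
 |\theta_l-\theta_j|\le CG\sum_{k=j}^{l-1}\gamma_k+C|M_l-M_j|\qquad(l\ge j).
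 \label{eq:equicontinuity}
\end{equation}
By (A1), the map $\theta\mapsto b_\theta$ is continuous into $C([0,1])$. Hence $\cE(b_\theta)$ is uniformly continuous on $\Theta$.

Suppose that $\cE_j\ge2\epsilon>0$ for infinitely many $j$. By \eqref{eq:equicontinuity}, there is $\tau>0$ such that, for all sufficiently large such $j$, we have $\cE_l\ge\epsilon$ whenever $l\ge j$ and $\sum_{k=j}^{l-1}\gamma_k\le\tau$. The steps $\gamma_l$ of these indices sum to more than $\tau$. Thus $\sum_{l\ge j}\gamma_l\cE_l\ge\epsilon\tau$ for arbitrarily large $j$, a contradiction. Therefore $\cE_k\to0$.

Finally, the strategies $b_{\theta_k}$ lie in a compact subset of $C([0,1])$. Every limit point has $\cE=0$ and so equals $b^*$.
\end{proof}

\begin{corollary}[Neural pseudogradient ascent]
\label{cor:npga}
Train a signed or monotone network with $C^3$ activations by \eqref{eq:P} and \eqref{eq:pseudo}, with $\gamma_k=k^{-3/4}$ and $\varepsilon_k=\varepsilon_0k^{-1/3}$. From every initialization in $\Theta$, the pricing function converges uniformly to the Bayesian Nash equilibrium almost surely.
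\end{corollary}

\begin{proof}
By Proposition~\ref{prop:pseudo}, $\gamma_k^2G_k^2=O(k^{-7/6})$ and $\gamma_k\zeta_k=O(k^{-13/12})$, so \eqref{eq:steps} holds.
\end{proof}

\begin{corollary}[Piecewise-linear strategies]
\label{cor:knots}
Let $m\ge2$ and $\eta>0$, and let $h_0$ be strongly convex on $\mathcal X$ and $C^1$ near it. Train \eqref{eq:knots} by \eqref{eq:M} with regularizer $h_0(x)+|w|^2/(2\eta)$. Under Assumption~\ref{ass:oracle} and \eqref{eq:steps}, the pricing function converges uniformly to equilibrium almost surely, from every initialization. The Lyapunov function is
\[
 L(x,w)=(\nu+1)\,D_{h_0}(\rho\mathbf 1,x)+\frac{|w|^2}{2\eta}.
\]
\end{corollary}

This follows directly from Proposition~\ref{prop:scalable} and Theorem~\ref{thm:main}. The parameter $\eta$ is the relative learning rate of the knots. For $s\le1$, the recursion of \citet{HB2026} is the endpoint $\eta=0$, which the corollary does not include.

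\begin{remark}[Rates]
Since $\cE$ is convex, part (i) with constant steps bounds the error of $\bar b_T=T^{-1}\sum_{k\le T}b_{\theta_k}$. Table~\ref{tab:rates} lists the outcome. The exponents are the same for all architectures, but the constants are not.
\end{remark}

\begin{table}[ht]
\centering
\caption{Consequences of Theorem~\ref{thm:main}(i) for a horizon of $T$ steps.}
\label{tab:rates}
\begin{tabular}{lllll}
\toprule
Oracle & $G_k^2$ & $\zeta_k$ & Tuning & $\E\,\cE(\bar b_T)$\\
\midrule
Sampled gradient & $O(1)$ & $0$ & $\gamma=T^{-1/2}$ & $O(T^{-1/2})$\\
Pseudogradient & $O(1/\varepsilon)$ & $O(\varepsilon)$ & $\gamma=T^{-2/3}$, $\varepsilon=\varepsilon_0T^{-1/3}$ & $O(T^{-1/3})$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Role of the skip term]
A theorem for all initializations needs the skip coefficient to be trained. If $x$ is frozen at a value other than $\rho$, then at $\win=\wout=0$ the gradient with respect to every other parameter vanishes. The iterates then stay at a strategy that is not an equilibrium.
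\end{remark}

\subsection{General cost distributions}
\label{sec:priors}

Now let $s=0$, and let $F$ have any density with $0<f\le\bar f$ almost everywhere on $[0,1]$. In this subsection we use the coordinates
\[
 t=1-F(c),\qquad y(t)=1-\beta(c),\qquad V(t)=1-c,\qquad\nu=n-1 .
\]
The type $t$ is uniform. The quantile function $V$ is continuous, with $V(0)=0$, $V(1)=1$, and difference quotients at least $1/\bar f$. The symmetric equilibrium \citep[Chapter~2]{Krishna2010} and the marginal payoff are
\begin{equation}
 y^*(t)=\frac{\nu}{t^\nu}\int_0^tV(z)z^{\nu-1}\,dz,\qquad
 R_y(t)=-\frac{t^{\nu-1}\bigl(ty'+\nu(y-V)\bigr)}{y'} .
 \label{eq:general}
\end{equation}

Take a signed or monotone network as in Section~\ref{sec:parametrizations}, with the skip term $xt$ replaced by $\sum_{j=1}^Nx_jt^j$. The game gradient is again \eqref{eq:gradient}. Choose $0<\delta\le\nu/(n\bar f)$. Let $Y$ be an upper bound for $y_\theta(1)$ on $\Theta$. It can be chosen independently of $N$: we may take $Y=1$ for signed networks, and the skip term of a monotone network is at most one. Define
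\[
 \cE_F(y)=\max_{t\in[0,1]}t^n\bigl(y(t)-y^*(t)\bigr)^2,\qquad
 \mathrm{err}_N=\min_{\hat V}\|V-\hat V\|_\infty ,
\]
where the minimum is over polynomials $\hat V$ of degree at most $N$ with
\begin{equation}
 \hat V(0)=0,\qquad\hat V(1)\le1,\qquad\hat V'\ge\frac{\nu+1}{\nu}\,\delta\ \text{ on }[0,1].
 \label{eq:anchor}
\end{equation}

\begin{theorem}[General priors]
\label{thm:priors}
Let $(\theta_k)$ follow \eqref{eq:P} from any $\theta_1\in\Theta$, under Assumption~\ref{ass:oracle} and \eqref{eq:steps}.
\begin{enumerate}
\item[(i)] The averages $\bar y_T=\sum_{k\le T}\gamma_ky_{\theta_k}\big/\sum_{k\le T}\gamma_k$ satisfy, almost surely,
\[
 \limsup_{T\to\infty}\cE_F(\bar y_T)\le\frac{(n-1)Y}{\delta}\,\mathrm{err}_N^2 ,
\]
and $\mathrm{err}_N\to0$ as $N\to\infty$.
\item[(ii)] If $V$ is a polynomial of degree at most $N$, then $\|y_{\theta_k}-y^*\|_\infty\to0$ almost surely. Priors with polynomial $V$ are weakly dense among the priors considered.
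\end{enumerate}
\end{theorem}

\begin{proof}
The Bernstein polynomials of $V$ agree with it at $0$ and $1$, have slope at least $1/\bar f$, and converge to it uniformly. They satisfy \eqref{eq:anchor} and are themselves quantile functions of admissible priors. This proves $\mathrm{err}_N\to0$ and the density claim.

Let $\hat V$ attain $\mathrm{err}_N$. Lemma~\ref{lem:network} provides $\theta^\circ$ and $\Delta$ for which (A1) and (A3) hold and, with $y=y_\theta$,
\[
 \langle J_\theta,\Delta(\theta-\theta^\circ)\rangle=d+\nu(V-\hat V),\qquad d=ty'+\nu(y-V).
\]
Put $I=\int_0^1t^{\nu-1}d^2/y'\,dt$. By \eqref{eq:general}, $(t^\nu(y-y^*))'=t^{\nu-1}d$. The derivation of \eqref{eq:cs}, with $\ell=1$ and $a=\nu$, gives $\cE_F(y)\le YI$. Young's inequality and $y'\ge\delta$ then yield
\begin{equation}
 \bigl\langle g(\theta),\Delta(\theta-\theta^\circ)\bigr\rangle
 =-I-\nu\int_0^1\frac{t^{\nu-1}(V-\hat V)\,d}{y'}\,dt
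 \le-\frac{\cE_F(y_\theta)}{2Y}+\frac{\nu\,\mathrm{err}_N^2}{2\delta}.
 \label{eq:approximate}
\end{equation}
In case (ii), $\mathrm{err}_N=0$. The proof of Theorem~\ref{thm:main} then applies with \eqref{eq:approximate} in place of \eqref{eq:key}.

For (i), sum \eqref{eq:step} along a sample path. By \eqref{eq:steps}, the series $\sum_k\gamma_k^2|\hat g_k|^2$ has finite mean, and the martingale
$\sum_k\gamma_k\langle\hat g_k-\E[\hat g_k\mid\cF_k],\Delta(\theta_k-\theta^\circ)\rangle$
is bounded in $L^2$. Both converge almost surely, and the bias terms are summable. Hence, almost surely,
\[
 \sum_{k\le T}\gamma_k\cE_F(y_{\theta_k})\le O(1)+\frac{\nu Y\,\mathrm{err}_N^2}{\delta}\sum_{k\le T}\gamma_k .
\]
Divide by $\sum_{k\le T}\gamma_k$ and use the convexity of $\cE_F$.
\end{proof}

Proposition~\ref{prop:pseudo} also holds in this setting, as noted at the end of its proof. Theorem~\ref{thm:priors} therefore covers learning from realized profits.

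\section{Discussion and Conclusion}
\label{sec:conclusion}

In Bayesian Bertrand competition, a firm does not always gain by moving its strategy straight toward equilibrium. It does always gain, to first order, from the dilation generated by $-\cA$. Networks and free-knot splines carry out this dilation by shrinking a weighted norm of their parameters. This gives one Lyapunov function for all architectures and resolutions, and with it the global convergence of neural self-play.

The results have four limits. First, the firms share their parameters, as in \citet{HB2026}, and we prove nothing about independent learners. Second, the proof needs trainable knots or input weights, so it leaves global stability on an arbitrarily fine frozen grid open. Third, our networks have a skip term, are constrained to be increasing, and output quantities when $s\ge2$. The implementation of NPGA in \citet{Heidekrueger2021} uses unconstrained SELU networks and Adam, which we do not analyze. For signed networks the projection may also be expensive to compute. Fourth, it is the skip term that represents the equilibrium in our proofs. The theorems show that training the rest of the network cannot prevent convergence, but they do not use its approximation power. Whether trained hidden layers can replace the polynomial skip term for general priors is an open question.

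\clearpage
\begin{center}
{\Large\bfseries Supplement}\par\medskip
{\large Stability by Dilation}\par\smallskip
Remaining proofs
\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{supp.\arabic{section}}
\renewcommand{\theHequation}{supp.\arabic{equation}}

\section{Variational Analysis}

\subsection{Proof of Theorem~\ref{thm:dilation} for elastic demand}
\label{app:elastic}

Let $s\ge1$, so that $\sigma=s$ and $\rho=r^s$. Set
\[
 M=\ell+\alpha+1,\qquad\Lambda=\frac{s}{1-\rho},\qquad
 \lambda=s\nu=\Lambda\rho=\Lambda-s,\qquad\eta=\frac a\lambda .
\]
Bernoulli's inequality gives $1-\rho\le s(1-r)=s/(\alpha+1)$. Since also $\ell\le a$,
\begin{equation}
 \Lambda\ge\alpha+1,\qquad\lambda\ge a+1,\qquad M\le\Lambda+a,\qquad0<\eta<1 .
 \label{eq:constants}
\end{equation}

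\paragraph{Step 1: completing the square.} Write
\[
 u=\frac{b(v)}{v},\qquad q=u^s,\qquad x=b'(v)=u+vu',\qquad
 \kappa(u)=u^s(1-u),\qquad\xi=\nu(1-q)u^{1-s}.
\]
Regularity bounds $u$ and $x$ above and away from zero. We have $y'=u^{s-1}x$, and therefore
\[
 \frac{\cA y}{sb^{s-1}}=\frac vs(x-\xi),\qquad S_b=v^\alpha\Bigl(\kappa'(u)+\frac{a\kappa(u)}{x}\Bigr).
\]
As $v$ has density $\ell v^{\ell-1}$,
\begin{equation}
 \cG_y[\cA y]=\frac\ell s\int_0^1v^{M-1}(x-\xi)\Bigl(\kappa'+\frac{a\kappa}{x}\Bigr)dv .
 \label{eq:pairing}
\end{equation}
For $q>0$ define
\[
 \chi(q)=\frac1s\int_0^1(1-\tau+\tau q)^{1/s-1}\,d\tau,\qquad
 \psi(q)=\frac{s+1}{s}\,q^{1/s}-1-\eta q\chi(q),
\]
and let $\omega=s\eta u^{s-1}q\chi(q)>0$. Since $(1-q)\chi(q)=1-u$, direct substitution shows that
\[
 a\kappa=\omega\xi,\qquad\kappa'+\omega=-su^{s-1}\psi(q),\qquad
 su^{s-1}(x-\xi)=vq'+\Lambda(q-\rho),
\]
where $q'=dq/dv$. Consequently
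\begin{equation}
 (x-\xi)\Bigl(\kappa'+\frac{a\kappa}{x}\Bigr)
 =-\psi(q)\bigl[vq'+\Lambda(q-\rho)\bigr]-\frac{\omega(x-\xi)^2}{x}.
 \label{eq:square}
\end{equation}
At $u=r$ we have $\xi=r$, so $\kappa'+\omega=\kappa'+a\kappa/r=r^{s-1}[\alpha-(\alpha+1)r]=0$. Thus $\psi(\rho)=0$. Put
\[
 \Psi(q)=\int_\rho^q\psi(z)\,dz,\qquad Q(q)=(q-\rho)\psi(q).
\]

\paragraph{Step 2: the shape of $\psi$.} From $q\chi(q)=\chi(q)-1+q^{1/s}$ we obtain
\[
 \psi'(q)=\frac1s\Bigl(1+\frac1s-\eta\Bigr)q^{1/s-1}
 +\frac\eta s\Bigl(1-\frac1s\Bigr)\int_0^1\tau(1-\tau+\tau q)^{1/s-2}\,d\tau .
\]
This formula has three consequences.

First, $\psi'(q)\ge s^{-2}q^{1/s-1}>0$. Hence $\Psi\ge0$ and $Q\ge(q-\rho)(u-r)/s$. Moreover $|q-\rho|\ge r^{s-1}|u-r|$, and $r^{s-1}\ge(1+1/\alpha)^{-\alpha}>1/3$. Therefore
\begin{equation}
 Q\ge\frac{(u-r)^2}{3s}.
 \label{eq:Q}
\end{equation}

Second, $\psi'$ is nonincreasing. For $q<\rho$, the function $\psi$ thus lies above its chord on $[q,\rho]$, which gives
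\begin{equation}
 \Psi\le\tfrac12Q\qquad(q\le\rho).
 \label{eq:left}
\end{equation}

Third, $q^2\psi'(q)$ is nondecreasing, because
\[
 q^2(1-\tau+\tau q)^{1/s-2}=q^{1/s}\Bigl(\frac{q}{1-\tau+\tau q}\Bigr)^{2-1/s}.
\]
So $\psi$ is a convex function of $-1/q$, and $\psi(z)\le\psi(q)(1-\rho/z)/(1-\rho/q)$ for $\rho<z\le q$. The function $1-\rho/z$ is concave. Its mean over $[\rho,q]$ is therefore at most its midpoint value $(q-\rho)/(q+\rho)$. It follows that
\begin{equation}
 \Psi\le\frac{q}{q+\rho}\,Q\qquad(q>\rho).
 \label{eq:right}
\end{equation}

\paragraph{Step 3: integration by parts.} The function $q$ is locally Lipschitz on $(0,1]$, and both $q$ and $vq'$ are bounded. Hence
\[
 -\int_0^1v^M\psi(q)q'\,dv=-\Psi(q(1))+M\int_0^1v^{M-1}\Psi(q)\,dv .
\]
The boundary term is nonpositive. By \eqref{eq:pairing} and \eqref{eq:square},
\begin{equation}
 \cG_y[\cA y]\le\frac\ell s\int_0^1v^{M-1}H\,dv,\qquad
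 H=M\Psi-\Lambda Q-\frac{\omega(x-\xi)^2}{x}.
 \label{eq:H}
\end{equation}

\paragraph{Step 4: the pointwise bound $H\le-Q/2$.} If $q\le\rho$, then \eqref{eq:left} and \eqref{eq:constants} give
\[
 H\le\Bigl(\frac M2-\Lambda\Bigr)Q\le\frac{a-\Lambda}{2}\,Q\le-\frac Q2 .
\]
If $q>\rho$, then \eqref{eq:right} and \eqref{eq:constants} give
\begin{equation}
 M\Psi-\Lambda Q\le\frac{(M-\Lambda)q-\lambda}{q+\rho}\,Q\le\frac{a(q-1)-1}{q+\rho}\,Q .
 \label{eq:middle}
\end{equation}
For $\rho<q\le1$ the last expression is at most $-Q/2$.

It remains to treat $q>1$, where the price is below cost. Here $(q+\rho)/2\le1+a(q-1)$, so \eqref{eq:middle} implies
\[
 M\Psi-\Lambda Q\le-\frac Q2+\frac{2a(q-1)}{q+\rho}\,Q\le-\frac Q2+2a(q-1)\psi(q).
\]
By definition, $\psi(q)\le(u-1)+u/s$. Also $q-1\le q$ and $q-1\le su^{s-1}(u-1)$. Thus
\[
 2a(q-1)\psi(q)\le4aq(u-1)=-4a\kappa=-4\omega\xi\le\frac{\omega(x-\xi)^2}{x},
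\]
where the last step is $(x+\xi)^2\ge0$. This proves $H\le-Q/2$ in every case.

\paragraph{Conclusion.} Since $M-1=\ell n+s$, inequalities \eqref{eq:H} and \eqref{eq:Q} yield
\[
 \cG_y[\cA y]\le-\frac{\ell}{6s^2}\int_0^1v^{\ell n+s-2}(b-b^*)^2\,dv\le-\frac{\ell}{6s^2}\,\cE(b).
\]
This completes the proof of Theorem~\ref{thm:dilation}.\qed

\section{Parametrizations and Oracles}

\subsection{Proof of Proposition~\ref{prop:scalable}}
\label{app:scalable}

We treat networks in the generality needed for Theorem~\ref{thm:priors}. Proposition~\ref{prop:scalable} uses the case $N=1$ and $\hat V(t)=t$, in which \eqref{eq:anchor} reduces to $\delta\le\nu/(\nu+1)=\rho$.

\begin{lemma}
\label{lem:network}
Let $\nu>0$, and let $\hat V(t)=\sum_{j=1}^N\hat V_jt^j$ satisfy \eqref{eq:anchor}. Consider a signed or monotone network with skip term $P(t)=\sum_{j=1}^Nx_jt^j$. Let $\Delta$ equal $\nu+j$ on $x_j$, and $1$, $\nu$, and $0$ on $\win$, $\wout$, and $\vartheta$. Let $\theta^\circ$ have entries $x_j^\circ=\nu\hat V_j/(\nu+j)$ and be zero elsewhere. Then $\Theta$ is compact, (A1) and (A3) hold, and for every $\theta\in\Theta$,
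\[
 \langle J_\theta(t),\Delta(\theta-\theta^\circ)\rangle=ty_\theta'(t)+\nu\bigl(y_\theta(t)-\hat V(t)\bigr)\quad\text{for almost every }t.
\]
\end{lemma}

\begin{proof}
Write $y_\theta=P+\Gamma$, where $\Gamma(t)=\wout^\top[\Phi_\vartheta(\win t)-\Phi_\vartheta(0)]$.

\emph{Regularity.} The function $\Gamma$ is uniformly bounded on $\Theta$. In both families $P$ is then uniformly bounded on $[0,1]$, and so are its coefficients. The slope constraint can be written in terms of difference quotients and is closed. Thus $\Theta$ is compact. The activations are locally Lipschitz with locally bounded derivatives, which gives the upper bounds in (A1). For signed networks, $y_\theta'\ge\delta$ holds by definition. For monotone networks it holds because $P'\ge\delta$ and $\Gamma$ is nondecreasing.

\emph{Euler identity.} The skip coefficients contribute
\[
 \sum_j(\nu+j)(x_j-x_j^\circ)t^j=tP'+\nu P-\nu\hat V .
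\]
The output weights contribute $\nu\Gamma$, by linearity. The input weights and the input enter $\Gamma$ only through the product $\win t$. Hence $\langle\nabla_{\win}\Gamma,\win\rangle$ is $t$ times the derivative of $\Gamma$ in $t$, when both are computed by backpropagation.

The backpropagated derivative in $t$ equals $\Gamma'(t)$ almost everywhere, by induction over the units. Indeed, let $z(t)$ be a Lipschitz pre-activation and $\phi$ its activation. Where $z(t)$ is not a kink of $\phi$, the ordinary chain rule applies. On the set where $z(t)$ equals a given kink, both $z'$ and $(\phi\circ z)'$ vanish almost everywhere, so the chain rule holds there under any convention. The input weights therefore contribute $t\Gamma'$. Adding the three contributions proves the identity.

\emph{Invariance.} The flow in (A3) multiplies $\win$ by $e^{-\tau}$ and $\wout$ by $e^{-\nu\tau}$, and it fixes $\vartheta$. It preserves the bounds on these parameters. It maps $x_j$ to $e^{-(\nu+j)\tau}x_j+(1-e^{-(\nu+j)\tau})x_j^\circ$. Consequently it acts on both $P$ and $y_\theta$ by the operator
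\[
 (T_\tau y)(t)=e^{-\nu\tau}y(e^{-\tau}t)+\nu\int_{e^{-\tau}}^1\hat V(zt)z^{\nu-1}\,dz .
\]
If $y\in\cY$, then $(T_\tau y)(0)=0$, and \eqref{eq:anchor} gives
\[
 (T_\tau y)'\ge e^{-(\nu+1)\tau}\delta+\bigl(1-e^{-(\nu+1)\tau}\bigr)\delta=\delta,\qquad
 (T_\tau y)(1)\le e^{-\nu\tau}+\bigl(1-e^{-\nu\tau}\bigr)=1 .
\]
So $T_\tau$ maps $\cY$ into itself, which proves (A3) for both families.
\end{proof}

For free-knot strategies, the knots are ordered, so $y_\theta'$ takes values in $\{x_1,\dots,x_m\}\subset[\delta,m]$. For almost every $t$,
\[
 \partial_{w_j}y_\theta(t)=(x_{j+1}-x_j)\,w_j^{-2}\,\mathbf 1\{w_jt>1\}.
\]
This derivative is bounded by $m$, since it vanishes unless $w_j>1$. The derivatives in $x$ are bounded by one, and (A1) follows. The displayed formula and linearity in $x$ give
\[
 \sum_jw_j\,\partial_{w_j}y_\theta=ty_\theta'-y_\theta,\qquad
 \sum_j(x_j-\rho)\,\partial_{x_j}y_\theta=y_\theta-\rho t .
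\]
Adding the first identity to $\nu+1$ times the second proves (A2), because $(\nu+1)\rho=\nu$. Finally, $\mathcal X$ and $\mathcal W$ are convex and contain $\rho\mathbf 1$ and $0$, which proves (A3).\qed

\subsection{Proof of Proposition~\ref{prop:pseudo}}
\label{app:pseudo}

The map $(\theta,t)\mapsto y_\theta(t)$ is $C^3$. Choose $\varepsilon_0\le1$ such that $y_\theta'\ge\delta/2$ on the closed $\varepsilon_0$-neighborhood of $\Theta$. On this neighborhood,
\[
 b_\theta(v)=v\Bigl(\int_0^1y_\theta'(\tau v^\sigma)\,d\tau\Bigr)^{1/\sigma}
\]
is $C^2$ in $(\theta,v)$, and $b_\theta'$ is bounded away from zero. Fix the rivals' parameter $\theta\in\Theta$ and write $W=W_{b_\theta}$. Since $a$ is a positive integer, $W$ is Lipschitz on $[0,\infty)$ and $W'$ is Lipschitz on $[0,b_\theta(1))$. Both constants are uniform in $\theta$.

\paragraph{Moments.} The perturbation changes the action of firm~1 by at most $C\varepsilon$. The highest rival action is independent of $Z$ and of firm~1's cost, and its distribution function $W$ is Lipschitz. Whether firm~1 wins therefore changes with probability at most $C\varepsilon$. On that event, $|\hat g|\le C/\varepsilon$. Otherwise the profit changes by at most $C\varepsilon$, and $|\hat g|\le C$. Both moment bounds follow.

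\paragraph{Bias.} Let $\bar\Pi(\theta')=U(b_{\theta'},b_\theta)$ for $|\theta'-\theta|\le\varepsilon$, and put $\varphi(z,v)=\pi(z,v)W(z)$. The function $\bar\Pi$ is Lipschitz. The action $b_{\theta'}(v)$ equals the kink $b_\theta(1)$ of $W$ for at most one $v$. Dominated convergence therefore gives
\[
 \nabla\bar\Pi(\theta')=\E\bigl[\nabla_{\theta'}b_{\theta'}(v)\,\partial_z\varphi(b_{\theta'}(v),v)\bigr].
\]
At $\theta'=\theta$ this is $g(\theta)$, by \eqref{eq:marginal} and \eqref{eq:gradient}.

The integrand is bounded. The inequality $b_{\theta'}(v)\ge b_\theta(1)$ forces $v\ge1-C\varepsilon$, an event of probability at most $C\varepsilon$. For all other $v<1$, the integrand differs from its value at $\theta'=\theta$ by at most $C\varepsilon$. Hence $|\nabla\bar\Pi(\theta')-g(\theta)|\le C\varepsilon$.

Since $\E Z=0$, we have $\E\hat g=(n_\theta/\varepsilon)\,\E[\bar\Pi(\theta+\varepsilon Z)Z]$. By the divergence theorem, this is the average of $\nabla\bar\Pi$ over the ball of radius $\varepsilon$ around $\theta$. The bias bound follows.

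In the setting of Section~\ref{sec:priors}, the same proof applies with $(t,y_\theta)$ in place of $(v,b_\theta)$, with $a=n-1$, and with profit $V(t)-z$. The profit is differentiated only in the action $z$, so $V$ need not be smooth.\qed

\end{document}
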